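# CLASSIFICATION OF DISCRETE DIFFUSION PATHS BY THEIR DIFFUSION COEFFICIENTS: THE BAYES EXPONENT AND THE COST OF LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiclass classification of scalar diffusion paths observed at $n$ points of a fixed time interval, when both the drift and the diffusion coefficient depend on the label. If two diffusion coefficients cross, the Bayes risk is $\exp(-(\Lambda+o(1))\sqrt n)$, and we give a closed formula for $\Lambda$. We then find how many labelled paths are needed to reach this risk when all coefficients are unknown. Near any model with a transversal crossing, the minimax ratio between the risk of a classifier trained on $N$ paths and the Bayes risk tends to one if and only if $N/n^{3/4}\to\infty$. For $\sqrt n\lesssim N\le n^{3/4}$, the logarithm of this ratio has exact order $n^{3/4}/N$. An explicit least squares plug-in classifier attains these bounds.

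**Keywords:** Multiclass classification, diffusion paths, diffusion coefficient, error exponent, plug-in classifier, minimax risk.

**AMS Subject Classification:** 62M05, 62H30, 60F10, 62C20

## 1. Introduction

A classifier $g$ predicts a label $Y\in\{1,\dots,K\}$ from a feature $X$, and its risk $\mathbb P(g(X)\ne Y)$ is compared with the smallest possible one, the Bayes risk. Two questions describe the difficulty of such a problem. How small is the Bayes risk? How large must a learning sample be to approach it?

We answer both when $X$ is a diffusion sampled at high frequency on a fixed interval and the classes have different, crossing diffusion coefficients. The Bayes risk then typically vanishes with the time step. A small excess risk says little in this situation, so we compare risks through their ratio.

### 1.1. Motivation and state of the art.

Cadre (2013) studied the classification of continuously observed diffusions with different drifts. Denis, Dion & Martinez (2020) treated discrete observations and several classes. Their discussion ends with the problem considered here, that of classes separated by the diffusion coefficient.

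Later work has kept a diffusion coefficient common to all classes. Denis *et al.* (2024) and Denis & Ella-Mintsa (2025) estimate it together with the drifts, and Zhao *et al.* (2026) treat multidimensional paths. Following Gadat *et al.* (2020) in the white noise model, Ella-Mintsa (2026) and Meng & Reiß (2026) obtain fast rates for the excess risk. These results rest on Girsanov's formula for the likelihood ratio between classes. No such formula exists when the diffusion coefficients differ, since the continuous-time laws are no longer equivalent.

For two diffusion coefficients, the closest result we know is due to Backhoff-Veraguas & Unterberger (2023). They compute the term of order $n$ in the relative entropy between two sampled martingale diffusions. Kanaya & Otsu (2012) prove large deviation results for realized volatility. For independent or Markov observations with fixed laws, the Bayes risk decays exponentially (Chernoff, 1952; Koopmans, 1960), and Gutman (1989) studies error exponents with training data on a finite alphabet. None of these results gives the Bayes risk in our setting.

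### 1.2. Main contribution.

Theorem 2.4 identifies the limit of $-n^{-1/2}\log R_n^*$, where $R_n^*$ is the Bayes risk. Informally, a misclassified path travels quickly to a point where two diffusion coefficients agree, and then stays within distance about $n^{-1/4}$ of it. Each stage has a cost of order $\sqrt n$. The first cost is an Agmon distance and the second is the ground state energy of a harmonic oscillator. These objects, and the exponential test functions we use, come from semiclassical analysis (Agmon, 1982; Simon, 1983).

Theorem 3.1 is a multiplicative oracle inequality for a plug-in classifier. It requires the estimated log-likelihood to be accurate on a set of paths of probability $e^{-C\sqrt n}$.

Theorem 4.1 shows that this classifier is optimal. Learning multiplies the Bayes risk by $\exp(\Theta(n^{3/4}/N))$ for $\sqrt n\lesssim N\le n^{3/4}$, and it is asymptotically free exactly when $N\gg n^{3/4}$. No margin condition is assumed and no logarithmic factor is lost.

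### 1.3. Plan of the paper.

Section 2 presents the model and the asymptotics of the Bayes risk. Section 3 constructs the classifier, and Section 4 establishes its optimality. Section 5 discusses the scope of the results. All proofs are in Section 6.

## 2. General framework

### 2.1. Model and assumptions.

The label $Y\in\mathcal Y=\{1,\dots,K\}$ has known positive probabilities $(p_i)$ and is independent of a Brownian motion $W$. The feature solves
$$X_0=0,\qquad dX_t=b_Y(X_t)\,dt+\sigma_Y(X_t)\,dW_t,\qquad t\in[0,1].$$
We observe $\overline X=(X_{k\Delta})_{0\le k\le n}$ with $\Delta=1/n$. Fix $L>1$.

**Assumption 2.1** (Ellipticity and regularity). *For each $i$, we have $1/L\le\sigma_i\le L$, and the functions $b_i$ and $\sigma_i'$ are bounded by $L$ and $L$-Lipschitz.*

Let $\Theta$ be the set of models $\theta=(b_i,\sigma_i)_{i\in\mathcal Y}$ satisfying this assumption, with the topology of uniform convergence of $b_i,\sigma_i,\sigma_i'$ on compact sets. All models below belong to $\Theta$. The next condition is used only where stated.

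**Assumption 2.2** (No merging at infinity). *For $i\neq j$, the function $|\sigma_i-\sigma_j|$ has infinite integral on both half-lines.*

A point of $\mathcal Z_{ij}=\{\sigma_i=\sigma_j\}$ is called a *crossing*. It is *transversal* if $\sigma_i'\ne\sigma_j'$ there. Transversal crossings persist under small perturbations of the model.

### 2.2. Risk of the Bayes rule.

Set $R_\theta(g)=\mathbb P_\theta(g(\overline X)\ne Y)$ and $R_n^*(\theta)=\min_gR_\theta(g)$. Write $a_i=1/\sigma_i$. For a pair $i\ne j$ and $s\in[0,1]$, define
$$\gamma_s=\big(sa_i^2+(1-s)a_j^2\big)^{1/2},\qquad V_s=\log\frac{\gamma_s}{a_i^sa_j^{1-s}}\ge0,$$
$$d_s(z)=\left|\int_0^z\gamma_s(x)\sqrt{2V_s(x)}\,dx\right|,\qquad \omega_s(z)=\sqrt{\frac{s(1-s)}2}\;|\sigma_i'(z)-\sigma_j'(z)|.$$
The pair is omitted from the notation. The number $\max_sV_s(x)$ is the Chernoff information between $\mathcal N(0,\sigma_i^2(x))$ and $\mathcal N(0,\sigma_j^2(x))$.

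**Proposition 2.3.** *For every $\theta\in\Theta$,*
$$-n^{-1}\log R_n^*(\theta)\longrightarrow\min_{i\ne j}\,\inf_{x\in\mathbb R}\,\max_sV_s(x).$$

The exponent is thus set by the least favourable point of the whole line, and one crossing makes it vanish. The next result gives the correct scale in that case.

**Theorem 2.4.** *Under Assumption 2.2, with $\inf\emptyset=+\infty$,*
$$-\frac{\log R_n^*(\theta)}{\sqrt n}\longrightarrow\Lambda(\theta):=\min_{i\ne j}\Lambda_{ij},\qquad \Lambda_{ij}=\inf_{z\in\mathcal Z_{ij}}\ \max_{s\in[0,1]}\big\{d_s(z)+\omega_s(z)\big\}.$$

The limit does not depend on the drifts. For example, if $K=2$ and the origin is the only crossing, then $\Lambda=|\sigma_1'(0)-\sigma_2'(0)|/(2\sqrt2)$.

Rescaling time gives the risk of the online Bayes rule at a horizon $T$:
$$-\sqrt\Delta\,\log R^*\longrightarrow\min_{i\ne j}\,\inf_{z\in\mathcal Z_{ij}}\,\max_s\{d_s(z)+T\omega_s(z)\}.$$

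## 3. Classification procedure

The learning sample consists of $N$ independent copies $(\overline X^{(j)},Y^{(j)})$ of $(\overline X,Y)$. We write $\widehat{\mathbf P}$ and $\widehat{\mathbf E}$ for probability and expectation with respect to it, and we set
$$\rho=n^{3/4}/N.$$

### 3.1. Discrete observations classifier.

Fix $A\ge1$. Cut $I=[-A-1,A+1]$ into $\lceil n^{2/5}\rceil$ cells of equal length $h$. Let $\mathcal S$ be the space of functions that are affine on each cell and vanish outside $I$.

With $U_k=\sqrt n(X_{(k+1)\Delta}-X_{k\Delta})$, define
$$(\widehat\alpha_{i,1},\widehat\alpha_{i,2})\in\operatorname*{argmin}_{\alpha\in\mathcal S^2}\sum_{j:Y^{(j)}=i}\ \sum_{k<n}\Big|\big((U_k^{(j)})^2,U_k^{(j)}\big)-\alpha(X^{(j)}_{k\Delta})\Big|^2,$$
taking the minimizer of smallest norm. This is a least squares estimator of $(\sigma_i^2,b_i/\sqrt n)$, of the type used by Comte & Genon-Catalot (2020) and Denis *et al.* (2024). Let $\widehat\sigma_i^2$ be $\widehat\alpha_{i,1}$ truncated to $[(2L)^{-2},(2L)^2]$. With the derivative taken in each cell, put
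$$\widehat a_i=\frac1{\widehat\sigma_i},\qquad \widehat m_i=\widehat a_i\Big(\widehat\alpha_{i,2}-\frac{\widehat\alpha_{i,1}'}{4\sqrt n}\Big).$$

For a function $a$ bounded between two positive constants and any function $m$, define the transition density
$$q^{a,m}(x,y)=\sqrt n\,a(y)\,\varphi\Big(\sqrt n\int_x^ya-m(x)\Big),\tag{3.1}$$
where $\varphi$ is the standard normal density. A new path is read up to the index $\tau=n\wedge\min\{k:|X_{k\Delta}|>A\}$, and is classified by
$$\widehat g(\overline X)\in\operatorname*{argmax}_{i\in\mathcal Y}\ p_i\prod_{k<\tau}q^{\widehat a_i,\widehat m_i}(X_{k\Delta},X_{(k+1)\Delta}).\tag{3.2}$$

Our analysis needs an approximation error $o(n^{-3/4})$ at each step. The Euler density has an error of order $n^{-1/2}$, whereas (3.1) has an error of order $n^{-1}$.

### 3.2. Oracle inequality.

Let $R^*_{n,A}(\theta)$ be the Bayes risk based on the path stopped at $\tau$.

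**Theorem 3.1.** *Fix $A,B\ge1$. There exist $C>0$ and $\varepsilon_n\to0$ such that, for $n$ large enough, all $N\ge C\sqrt n$ and all $\theta\in\Theta$,*
$$\widehat{\mathbf E}\,R_\theta(\widehat g)\le\exp\big(C(\rho+\sqrt\rho)+\varepsilon_n\big)\,\big(R^*_{n,A}(\theta)+e^{-B\sqrt n}\big).$$

**Corollary 3.2.** *Suppose that $\theta$ satisfies Assumption 2.2 and has a crossing. Take $A$, and then $C$, large enough.*

*(i) If $N\ge C\sqrt n$, then $-n^{-1/2}\log\widehat{\mathbf E}R_\theta(\widehat g)\to\Lambda(\theta)$.*

*(ii) If $N/n^{3/4}\to\infty$, then $\widehat{\mathbf E}R_\theta(\widehat g)/R_n^*(\theta)\to1$.*

## 4. Case of a transversal crossing

For $\mathcal U\subset\Theta$, define the minimax risk ratio
$$\mathcal M_{n,N}(\mathcal U)=\inf_{\widetilde g}\ \sup_{\theta\in\mathcal U}\frac{\widehat{\mathbf E}_\theta R_\theta(\widetilde g)}{R_n^*(\theta)}\ \ge 1,$$
where $\widetilde g$ ranges over all classifiers built from the learning sample.

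**Theorem 4.1.** *Suppose that $\theta$ satisfies Assumption 2.2 and has a transversal crossing. Let $\mathcal U$ be any sufficiently small neighbourhood of $\theta$.*

*(i) As $n\to\infty$, $\mathcal M_{n,N_n}(\mathcal U)\to1$ if and only if $N_n/n^{3/4}\to\infty$.*

*(ii) There exist $c,C>0$ such that, for $n$ large enough and $C\sqrt n\le N\le n^{3/4}$,*
$$\exp\Big(c\,\frac{n^{3/4}}N\Big)\le\mathcal M_{n,N}(\mathcal U)\le\exp\Big(C\,\frac{n^{3/4}}N\Big).$$

*The upper bounds are attained by (3.2) with $A$ large enough. The lower bounds hold even if the drifts are known.*

The exponent $3/4$ can be understood as follows. Changing the slope of $\sigma_i$ by $\kappa/\sqrt n$, in a window of width about $n^{-1/4}$ around the crossing, changes $\log R_n^*$ by about $\kappa$. Typical paths spend little time in this window, so the learning sample carries an information of only $N\kappa^2n^{-3/4}$ about the change.

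## 5. Discussion

With crossing diffusion coefficients, the number of labelled paths must grow with the sampling frequency if the learned rule is to keep pace with the Bayes rule. The errors occur on rare paths, while the learning sample consists of typical ones.

Our results concern scalar diffusions with bounded drifts and the smoothness of Assumption 2.1. Much smoother classes may have a lower threshold. We do not determine the exact constant in Theorem 4.1(ii), the order of $\log\mathcal M_{n,N}$ for $N\ll\sqrt n$, or the cost of learning in models without a crossing.

## 6. Proofs

Throughout, $n$ is large. The constants $c,C>0$ depend only on $L$, $(p_i)$ and the quantities declared fixed. We write $x_k=X_{k\Delta}$, and $u=\sqrt n(y-x)$ for a transition from $x$ to $y$.

Let $q_i$ be the transition density of class $i$ at step $\Delta$, let $f_i$ be the density of its discrete path, and set $O_{ij}=\int f_i\wedge f_j$. Since $R_n^*=\int(\sum_ip_if_i-\max_ip_if_i)$,
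$$c\max_{i\ne j}O_{ij}\le R_n^*\le\sum_{i<j}O_{ij}.\tag{6.1}$$

### 6.1. Technical results.

**Lemma 6.1.** *Consider one class, and set $a=1/\sigma$, $\mu=b/\sigma-\sigma'/2$ and $m=\mu/\sqrt n$.*

*(i) The transition density at time $t\le1$ is*
$$t^{-1/2}a(y)\,\varphi\Big(t^{-1/2}\int_x^ya\Big)\exp\Big(\int_x^y\mu a+O(t)\Big).$$
*In particular, $q(x,y)\le C\sqrt ne^{-cu^2}$ and $|\log(q/q^{a,m})|\le C(1+u^2)/n$.*

*(ii) For an interval $J$ and $l\le n$, we have $\sup_x\mathbb E_x\sum_{k<l}\mathbb 1_J(x_k)\le1+C|J|\sqrt{nl}$.*

*(iii) We have $\mathbb E_xu^2=\sigma^2(x)+O(1/n)$ and $\mathbb E_xu=b(x)/\sqrt n+O(1/n)$.*

*Proof.* Part (i) follows the classical argument of Dacunha-Castelle & Florens-Zmirou (1986). The process $Z_t=\int_0^{X_t}a$ satisfies $dZ=\mu(X)dt+dW$, and $\mu$ is bounded and Lipschitz. Itô's formula holds for functions with a Lipschitz derivative. It shows that the logarithm of the Girsanov density of $Z$ is $\int_x^{X_t}\mu a+O(t)$.

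The density at time $t$ is therefore at most $Ct^{-1/2}$, which gives (ii).

For (iii), write
$$\mathbb E_x(X_\Delta-x)=\int_0^\Delta\mathbb E_xb(X_t)\,dt,\qquad \mathbb E_x(X_\Delta-x)^2=\int_0^\Delta\mathbb E_x\big[\sigma^2(X_t)+2(X_t-x)b(X_t)\big]dt.$$
Expand the integrands at $x$, and use that $\mathbb E_x(X_t-x)$ and $\mathbb E_x(X_t-x)^2$ are $O(t)$. □

We use two elementary facts repeatedly.

**(F1)** Let $\xi=\xi(x,y)$. The inequality $|e^t-1-t|\le t^2e^{|t|}$ gives
$$\log\mathbb E_xe^{\lambda\xi}\le\lambda\mathbb E_x\xi+\lambda^2\mathbb E_x[\xi^2e^{|\lambda\xi|}].$$
It also gives $|\mathbb E_x\xi|\le\mathbb E_x[\xi^2e^{|\xi|}]$ whenever $\mathbb E_xe^{\xi}=1$ or $\mathbb E_xe^{-\xi}=1$. If $|\xi|\le\varepsilon(1+u^2)$ and $|\lambda|\varepsilon\le c$, then $\mathbb E_x[\xi^2e^{|\lambda\xi|}]\le C\varepsilon^2$.

**(F2)** (Khas'minskii's lemma.) If $F\ge0$ and $\sup_x\mathbb E_x\sum_{k<l}F(x_k)\le1/2$, then $\sup_x\mathbb E_x\exp\sum_{k<l}F(x_k)\le2$. Indeed, by the Markov property, the $j$-th moment of the sum is at most $j!\,2^{-j}$.

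From now on the pair under study is $(1,2)$. As a function of $t=\log(a_1/a_2)$,
$$V_s=\tfrac12\log(se^{2t}+1-s)-st,\qquad \partial_t^2V_s=\frac{2s(1-s)e^{2t}}{(se^{2t}+1-s)^2}.$$
Hence $V_s=s(1-s)t^2\Gamma(s,t)$, where $\Gamma$ is smooth and positive on $[0,1]\times\mathbb R$ and $\Gamma(s,0)=1$. Define
$$w=\gamma_s\,t\,\sqrt{2s(1-s)\Gamma(s,t)}.$$
As functions of $x$, both $w$ and $w'$ are bounded and Lipschitz. Moreover,
$$V_s=\frac{w^2}{2\gamma_s^2},\qquad |w|\asymp\sqrt{s(1-s)}\,|\sigma_1-\sigma_2|,\qquad \omega_s(z)=\frac{|w'(z)|}{2\gamma_s^2(z)}\quad(z\in\mathcal Z_{12}).\tag{6.2}$$

Set $\psi_z(s)=d_s(z)+\omega_s(z)$. This function is differentiable on $(0,1)$ and comparable to $\sqrt{s(1-s)}\,\psi_z(1/2)$. It therefore has a maximizer in $[s_0,1-s_0]$, where $s_0>0$ depends only on $L$.

Fix $s$ and drop it from the notation. For a bounded Lipschitz function $v$, define a function $\ell_v$ and a Markov kernel $Q_v$ by
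$$q_1^sq_2^{1-s}(x,y)\exp\Big(-\sqrt n\int_x^yv\Big)=e^{\ell_v(x)}Q_v(x,y).$$
For functions $v_k$ that may depend on $x_0,\dots,x_k$, we obtain
$$\prod_kq_1^sq_2^{1-s}(x_k,x_{k+1})=\exp\Big\{\sum_k\Big(\ell_{v_k}(x_k)+\sqrt n\int_{x_k}^{x_{k+1}}v_k\Big)\Big\}\prod_kQ_{v_k}(x_k,x_{k+1}).\tag{6.3}$$
The last product is a probability density, both for complete and for stopped paths.

**Lemma 6.2.** *The following hold, with constants depending on $L$, $\|v\|_\infty$ and $\|v'\|_\infty$.*

*(i) We have $\ell_v=v^2/(2\gamma^2)-V+O(n^{-1/2})$. Under $Q_v(x,\cdot)$, the variable $u$ has a density at most $Ce^{-cu^2}$ and mean $-v(x)/\gamma^2(x)+O(n^{-1/2})$.*

*(ii) Suppose that $|v(x)|\le\varepsilon\le1$ and that, for some number $t$, $|v'-t|\le\varepsilon$ a.e. on $[x-n^{-1/3},x+n^{-1/3}]$. Then, at $x$,*
$$\ell_v=\frac{v^2}{2\gamma^2}-V-\frac1{\sqrt n}\Big(\frac t{2\gamma^2}+O(\varepsilon)\Big)+O(1/n).$$

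*Proof.* In the variable $u$, the integrand defining $e^{\ell_v}$ is at most $Ce^{-cu^2}$. Up to $O(1/n)$ we may thus restrict it to $|u|\le\log n$. On this range Lemma 6.1(i) gives
$$n^{-1/2}q_i(x,y)=a_i(x)\varphi(a_i(x)u)\exp\big(n^{-1/2}P_i(u)+O((1+u^4)/n)\big),$$
where $P_i$ is an odd cubic polynomial with bounded coefficients. Also, $\sqrt n\int_x^yv=v(x)u+n^{-1/2}T(u)$ with $|T(u)|\le Cu^2$. Completing the square yields
$$e^{\ell_v}=e^{v^2/(2\gamma^2)-V}\Big(1+n^{-1/2}\,\mathbb E\big[(sP_1+(1-s)P_2-T)(G)\big]+O(1/n)\Big),$$
where $G\sim\mathcal N(-v/\gamma^2,\gamma^{-2})$. This and the same expansion with an extra factor $u$ prove (i).

In (ii), oddness gives $\mathbb EP_i(G)=O(\varepsilon)$. In addition, $T(u)=tu^2/2+O(\varepsilon u^2)$ for $|u|\le\log n$. □

**Lemma 6.3.** *Let $f_i^\tau$ be the density of the stopped path. Let $E_{ij}$ be the smaller of the integrals of $|\sigma_i-\sigma_j|$ on $[0,A]$ and on $[-A,0]$. With constants independent of $A$,*
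$$\int_{|x_\tau|>A}f_i\wedge f_j\le\int_{|x_\tau|>A}f_i^\tau\wedge f_j^\tau\le2e^{\sqrt n(C-cE_{ij})},\qquad R^*_{n,A}\le R_n^*+\sum_{i<j}2e^{\sqrt n(C-cE_{ij})}.$$

*Proof.* The first inequality follows by integrating out the coordinates after $\tau$. For the second, bound the minimum by the geometric mean and use (6.3) with $s=1/2$. Take $v=-|w|$ for the event $\{x_\tau>A\}$ and $v=|w|$ for $\{x_\tau<-A\}$. In both cases $\ell_v\le C/\sqrt n$, and $\int_0^{x_\tau}v\le-cE_{ij}$ on the event. The last inequality holds because the stopped path is the complete path on $\{|x_\tau|\le A\}$. □

### 6.2. Proofs of Section 2.

We prove locally uniform bounds, which are needed for Theorem 4.1. In the next two propositions, limits are taken jointly as $n\to\infty$ and $\widetilde\theta\to\theta$ in $\Theta$. The densities and the functions $w,V,\gamma,\ell_v$ are those of $\widetilde\theta$. The objects $\mathcal Z_{12},d_s,\omega_s,\psi_z,\Lambda_{12}$ and $w_\theta$ are those of $\theta$.

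**Proposition 6.4.** *Suppose that $\theta$ satisfies Assumption 2.2.*

*(i) We have $\limsup n^{-1/2}\log O_{12}\le-\Lambda_{12}$.*

*(ii) Let $z_0\in\mathcal Z_{12}$ be transversal, and restrict $\widetilde\theta$ to models in which classes 1 and 2 cross at $z_0$. For every $t_0>0$ there exist $M\ge1$ and $r>0$ such that the function*
$$H(x)=(x-z_0)^2\,\mathbb 1\{Mn^{-1/4}\le|x-z_0|\le r\}$$
*satisfies*
$$\limsup\ n^{-1/2}\log\int(f_1\wedge f_2)\,\mathbb 1\Big\{\sum_{k<n}H(x_k)\ge t_0\sqrt n\Big\}<-\Lambda_{12}.$$

*Proof.* (i) Fix $B>\Lambda_{12}$, or an arbitrary $B$ if $\Lambda_{12}=\infty$. By Lemma 6.3, we can fix $A$ so that paths leaving $[-A,A]$ contribute at most $e^{-B\sqrt n}$.

Let $\eta\in(0,1/2)$. Partition the other paths into finitely many events $\Omega_J$, where $J$ is the smallest closed interval with endpoints in $\eta\mathbb Z$ that contains the path. If $J\cap\mathcal Z_{12}=\emptyset$, then (6.3) with $v=0$ and $s=1/2$ shows that the contribution of $\Omega_J$ is exponentially small in $n$.

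Otherwise, choose $z\in J\cap\mathcal Z_{12}$ minimizing $|\sigma_1'-\sigma_2'|$, and a maximizer $s\in[s_0,1-s_0]$ of $\psi_z$. By symmetry, assume $z\ge0$. Only finitely many $z'\in J\cap\mathcal Z_{12}$ have $\omega_s(z')\ge\eta$. We can therefore choose smooth compactly supported functions $\chi_1,\chi_2$, bounded by $1-\eta$ in absolute value, which equal $(1-\eta)\operatorname{sign}w_\theta'(z')$ at these points and satisfy
$$\int_J\big|\chi_1w_\theta+|w_\theta|\mathbb 1_{[0,z]}\big|\le C\eta,\qquad\int_J|\chi_2w_\theta|\le C\eta.\tag{6.4}$$
Here and below $C$ does not depend on $\eta$.

We claim that, for $v=\chi_lw$ with $l=1,2$, eventually
$$\ell_v(x)\le-n^{-1/2}\big(\omega_s(z)-C\eta\big)\qquad\text{for all }x\in J.\tag{6.5}$$
Indeed, $v^2/(2\gamma^2)-V\le-\eta V$. Lemma 6.2(i) thus gives (6.5) wherever $V(x)\ge C_\eta n^{-1/2}$, for a large constant $C_\eta$. By compactness, the other points $x$ are at distance $o(1)$ from some $z'\in J\cap\mathcal Z_{12}$. There $v(x)=o(1)$, and $v'=\chi_l(z')w_\theta'(z')+o(1)$ within distance $n^{-1/3}$ of $x$. Lemma 6.2(ii) and (6.2) give $\sqrt n\,\ell_v(x)\le-\omega_s(z')+C\eta$. Since $\omega_s(z')\ge\omega_s(z)$, the claim follows.

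On $\Omega_J$, the index $\vartheta=\min\{k:x_k\ge z-\eta\}$ is at most $n$. Use (6.3) with $v_k=\chi_1w$ for $k<\vartheta$ and $v_k=\chi_2w$ afterwards. By (6.4), $\sum_k\int_{x_k}^{x_{k+1}}v_k\le-d_s(z)+C\eta$. Together with (6.5), this gives
$$\int_{\Omega_J}f_1^sf_2^{1-s}\le e^{-\sqrt n(\psi_z(s)-C\eta)}\le e^{-\sqrt n(\Lambda_{12}-C\eta)}.\tag{6.6}$$
Since $f_1\wedge f_2\le f_1^sf_2^{1-s}$, part (i) follows.

(ii) By transversality, there is $c_0>0$ such that $V_s(x)\ge2c_0(x-z_0)^2$ on a fixed neighbourhood of $z_0$, for all $s\in[s_0,1-s_0]$ and $\widetilde\theta$ near $\theta$. Choose $r\le\eta$ so that this neighbourhood contains $[z_0-3r,z_0+3r]$, and put $r_n=Mn^{-1/4}$.

Let $\zeta$ equal $0$ for $r_n\le|x-z_0|\le r$, equal $1$ for $|x-z_0|\le r_n/2$ and for $|x-z_0|\ge2r$, and be linear in between. Replace each $v=\chi_lw$ by $\zeta v$. Since $|v(x)|\le C|x-z_0|$, the Lipschitz constant of $\zeta v$ is bounded independently of $M$, $r$ and $n$. The bounds (6.4) remain valid.

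For $r_n/4\le|x-z_0|\le3r$, Lemma 6.2(i) gives
$$\ell_{\zeta v}+c_0H\le-\eta V+C_\eta n^{-1/2}\le n^{-1/2}\big(C_\eta-\eta c_0M^2/8\big),$$
because $\zeta v=0$ and $c_0H\le V/2$ wherever $H>0$. At all other points, $H=0$ and $\zeta=1$ within distance $n^{-1/3}$, so the previous argument applies.

For $M$ large, (6.5) therefore holds with $\ell_{\zeta v}+c_0H$ on the left. Hence (6.6) holds with the extra weight $\exp(c_0\sum_kH(x_k))$. Markov's inequality concludes, once $\eta$ is chosen with $C\eta<c_0t_0$. □

**Proposition 6.5.** *Let $z\in\mathcal Z_{12}$, and suppose that classes 1 and 2 of $\widetilde\theta$ cross at a point $\widetilde z\to z$. Then $\liminf n^{-1/2}\log O_{12}\ge-\max_s\psi_z(s)$.*

*Proof.* Let $\Omega_n$ be the event that $|x_n-\widetilde z|\le n^{-1/8}$ and that $|x_k-\widetilde z|>n^{-1/8}$ for at most $n^{7/8}$ indices $k$. We first show that
$$n^{-1/2}\log\int_{\Omega_n}f_1^sf_2^{1-s}\longrightarrow-\psi_z(s)\qquad\text{for every }s\in(0,1).\tag{6.7}$$
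For $\varepsilon\in[0,1]$, take
$$v(x)=\operatorname{sign}(x-\widetilde z)\,|w(x)|+\varepsilon\tanh(x-\widetilde z).$$
This function is bounded and Lipschitz. Within distance $2n^{-1/8}$ of $\widetilde z$ it satisfies $v'=|w_\theta'(z)|+\varepsilon+o(1)$ a.e., whether or not $w_\theta'(z)$ vanishes.

For $\varepsilon=0$ we have $v^2=w^2$. By Lemma 6.2, the exponent in (6.3) equals $-\sqrt n(\psi_z(s)+o(1))$ on $\Omega_n$. This gives the upper bound in (6.7).

For $\varepsilon>0$ we have $v^2\ge w^2$, so the exponent is at least $-\sqrt n(\psi_z(s)+C\varepsilon+o(1))$ on $\Omega_n$. It remains to check that $Q_v(\Omega_n)\to1$. Let $F(x)=\cosh(x-\widetilde z)-1$, so that $vF'\ge\varepsilon F$. Taylor's formula and Lemma 6.2(i) give
$$Q_vF\le F-\frac{vF'}{\gamma^2\sqrt n}+\frac{C(1+F)}n\le\Big(1-\frac{c\varepsilon}{\sqrt n}\Big)F+\frac Cn.$$
Under $Q_v$, the means of $F(x_n)$ and of $n^{-1}\sum_{k<n}F(x_k)$ are thus $O(\varepsilon^{-1}n^{-1/2})$. Markov's inequality gives $Q_v(\Omega_n^c)=O(\varepsilon^{-1}n^{-1/8})$, and (6.7) follows.

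We conclude by the tilting argument of the Gärtner–Ellis theorem. Let $s\in(0,1)$ maximize $\psi_z$, and let $\eta>0$. For small $t>0$, (6.7) gives
$$\int_{\Omega_n\cap\{\pm\log(f_1/f_2)>\eta\sqrt n\}}f_1^sf_2^{1-s}\le\exp\big(-\sqrt n\,(t\eta+\psi_z(s\pm t)+o(1))\big).$$
Since $\psi_z'(s)=0$, these two integrals are negligible compared with the integral over $\Omega_n$ if $t$ is small enough. On the rest of $\Omega_n$, we have $f_1\wedge f_2\ge e^{-\eta\sqrt n}f_1^sf_2^{1-s}$. □

#### 6.2.1. Proof of Theorem 2.4.

Combine (6.1) with Propositions 6.4(i) and 6.5, taking $\widetilde\theta=\theta$. □

#### 6.2.2. Proof of Proposition 2.3.

Fix any $z\in\mathbb R$. Use the event $\Omega_n$ above with $\widetilde z=z$ and $v=\tanh(\cdot-z)$. Again $Q_v(\Omega_n)\to1$, and the exponent in (6.3) is $-n(V_s(z)+o(1))$ on $\Omega_n$. The same tilting argument, at speed $n$, gives $\liminf n^{-1}\log O_{12}\ge-\max_sV_s(z)$.

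The converse is trivial if $\mathcal Z_{12}\neq\emptyset$. Otherwise $t=\log(a_1/a_2)$ has constant sign, and every $V_s$ increases with $|t|$. Hence $\max_s\inf_xV_s(x)=\inf_x\max_sV_s(x)$. Identity (6.3) with $v=0$ gives the matching upper bound, and (6.1) concludes. □

### 6.3. Proofs of Section 3.

We first treat one class with $N$ learning paths, and omit the class index. For the analysis, redefine $\widehat a=a$ outside $I$. Put $\widehat q=q^{\widehat a,\widehat m}$ and
$$D=\sum_{k<\tau}\log\frac{\widehat q}{q}(x_k,x_{k+1}).$$
Let $\mathbb P$ be the law of the new stopped path.

**Proposition 6.6.** *Fix $A,B\ge1$ and let $N\ge C\sqrt n$. There is an event $\mathcal G$ with $\widehat{\mathbf P}(\mathcal G^c)\le e^{-B\sqrt n}$ such that every deterministic probability measure $\nu\le e^{B\sqrt n}\,\mathbb P$ satisfies*
$$\widehat{\mathbf E}\Big[\mathbb 1_{\mathcal G}\int e^{2|D|}d\nu\Big]\le\exp\big(C(\rho+\sqrt\rho)+o(1)\big).$$
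*The term $o(1)$ is uniform in $N$, $\nu$ and the coefficients.*

*Proof.* **Step 1: linearization of the estimator.** Let $\phi=(\phi_l)$ be an $L^2$-orthonormal basis of $\mathcal S$, with two functions for each cell. Write $\sum^*$ for the average over the $Nn$ transitions of the learning sample. Let $\xi_k$ be $(U_k^2,U_k)$ minus its conditional mean, and set
$$\widehat G=\sum\nolimits^*\phi(x_k)\phi(x_k)^\top,\qquad G=\widehat{\mathbf E}\widehat G,\qquad Z_l=\sum\nolimits^*\phi_l(x_k)\xi_k.$$
Both matrices are block diagonal with blocks of size two. By Lemma 6.1(i) and (ii), the eigenvalues of $G$ lie in $[c,C]$. By Lemma 6.1(ii) and (F2), each entry of $\widehat G$ is an average of $N$ independent variables with bounded subexponential norm.

For deterministic $\beta\in\mathcal S^2$ with $\|\beta\|_\infty\le cNn$, the exponential supermartingale given by (F1) yields
$$\widehat{\mathbf E}\Big[\mathbb 1_{\{\widehat G\le2G\}}\exp\sum\nolimits^*\langle\beta(x_k),\xi_k\rangle\Big]\le\exp\frac{C\|\beta\|_2^2}{Nn}.\tag{6.8}$$
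By Bernstein's inequality and (6.8), for $1\le t\le cN$ the event
$$\mathcal G_t=\Big\{\|\widehat G-G\|_{\rm op}\le C\sqrt{t/N},\ \ \max_l|Z_l|\le C\sqrt{t/(Nn)}\Big\}$$
has probability at least $1-Cne^{-t}$. On this event, $G/2\le\widehat G\le2G$.

Set $\mathcal G=\mathcal G_{\lceil2B\sqrt n\rceil}$. On $\mathcal G$, let $\widehat t$ be the least positive integer for which $\mathcal G_{\widehat t}$ holds, and put
$$\varepsilon=\sqrt{\frac{\widehat t}{Nnh}}\le Cn^{-3/10},\qquad r=h^2+\varepsilon\sqrt{\frac{\widehat t}N}+\frac{\varepsilon}{h\sqrt n}\le C(h^2+\varepsilon).$$
Let $\widehat\beta\in\mathcal S^2$ have coefficients $G^{-1}Z$. Then $\|\widehat\beta\|_\infty\le C\varepsilon$.

On $I$, the function $\alpha=(\sigma^2,b/\sqrt n)$ is within $Ch^2$ of its piecewise linear interpolant. By Lemma 6.1(iii), it is also within $Ch^2$ of the regression function. Solving the normal equations cell by cell gives, on $I$,
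$$|\widehat\alpha-\alpha-\widehat\beta|\le C\Big(h^2+\varepsilon\sqrt{\widehat t/N}\Big),\qquad|\widehat\alpha_1'-(\sigma^2)'|\le C(h+\varepsilon/h).$$
The truncation is therefore inactive on $I$. Since $m=a(\alpha_2-\alpha_1'/(4\sqrt n))$ and $\varepsilon^2\le r$, we obtain on $I$
$$\widehat a=a-\tfrac12a^3\widehat\beta_1+O(r),\qquad\widehat m=m+a\widehat\beta_2+O(r).\tag{6.9}$$

**Step 2: the remainder.** For $\beta\in\mathcal S^2$, define
$$\varsigma_\beta(x,y)=\frac d{dt}\Big|_{t=0}\log q^{\,a-ta^3\beta_1/2,\ m+ta\beta_2}(x,y),\qquad S(\beta)=\sum_{k<\tau}\varsigma_\beta(x_k,x_{k+1}).$$
Both are linear in $\beta$, and $|\varsigma_\beta|\le C(1+u^2)\sup_{[x,y]}|\beta|$. A score has mean zero under $q^{a,m}$, so Lemma 6.1(i) gives $|\mathbb E_x\varsigma_\beta|\le C\|\beta\|_\infty/n$.

Fix a learning sample in $\mathcal G$. By (6.9), Lemma 6.1(i) and (F1), for $|x|\le A$,
$$|\log(\widehat q/q)-\varsigma_{\widehat\beta}|\le Cr(1+u^2),\qquad|\mathbb E_x\log(\widehat q/q)|+|\mathbb E_x\varsigma_{\widehat\beta}|\le C(\varepsilon^2+h^4).$$
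A first consequence, again by (F1), is
$$\mathbb Ee^{4|D|}\le2e^{Cn(\varepsilon^2+h^4)}\le e^{\sqrt n}.\tag{6.10}$$

Next let $D'=D-S(\widehat\beta)$ and $\lambda=n^{-1/4}/r\ge4$. Then
$$\log\mathbb Ee^{\lambda|D'|}\le C\lambda n(\varepsilon^2+h^4)+C\sqrt n.$$
Jensen's inequality and the bound $\nu\le e^{B\sqrt n}\mathbb P$ give
$$\log\int e^{4|D'|}d\nu\le C\big(n\varepsilon^2+nh^4+n^{3/4}r\big).$$
Since $h\asymp n^{-2/5}$ and $\rho\le n^{1/4}$, the right side is at most
$$C\Big(\widehat t\,n^{-1/10}+n^{-1/20}+\widehat t\rho\,n^{-3/10}+n^{-1/40}\sqrt{\widehat t\rho}\Big)\le Cn^{-1/40}(\widehat t+\rho).$$
The tail bound on $\widehat t$ now yields
$$\widehat{\mathbf E}\Big[\mathbb 1_{\mathcal G}\int e^{4|D'|}d\nu\Big]\le e^{C\rho+o(1)}.\tag{6.11}$$

**Step 3: the size of the score on rare paths.** Let $\|S\|=\sup_{\|\beta\|_2=1}S(\beta)$, which depends only on the new path. We claim that
$$\mathbb P\big(\|S\|>Cn^{7/8}\big)\le e^{-(2B+3)\sqrt n}.\tag{6.12}$$
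Fix $\beta$ with $\|\beta\|_2=1$, so that $\|\beta\|_\infty\le Cn^{1/5}$. Set $\beta^*(x)=\sup_{|y-x|\le h}|\beta(y)|$ and $\lambda=c'n^{-3/8}$. An increment exceeds $h$ with probability at most $Ce^{-cn^{1/5}}$. Hence (F1) gives
$$\log\mathbb E_xe^{2\lambda\varsigma_\beta}\le C\lambda^2\beta^*(x)^2+1/n.\tag{6.13}$$

The suprema of $(\beta^*)^2$ over the cells of the grid, extended to $\mathbb R$, sum to at most $C/h$. By Lemma 6.1(ii), the expected sum of $\beta^*(x_k)^2$ over $\lceil\sqrt n\rceil$ steps is at most $Cn^{3/4}$, from any starting point. If $c'$ is small, (F2) applied to successive blocks gives
$$\mathbb E\exp\Big(C\lambda^2\sum_{k<n}\beta^*(x_k)^2\Big)\le2^{\sqrt n+1}.$$
With (6.13) and the Cauchy–Schwarz inequality, we get $\mathbb Ee^{\lambda S(\beta)}\le e^{\sqrt n}$. The unit sphere of $\mathcal S^2$ has a $1/2$-net with $e^{O(n^{2/5})}$ points, and a union bound proves (6.12).

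By (6.10), (6.12) and the Cauchy–Schwarz inequality, the paths with $\|S\|>Cn^{7/8}$ contribute at most $e^{-\sqrt n}$ to $\int e^{2|D|}d\nu$ on $\mathcal G$.

**Step 4: averaging over the learning sample.** Fix a new path with $\|S\|\le Cn^{7/8}$. Then $S(\widehat\beta)=\sum^*\langle\beta(x_k),\xi_k\rangle$ for some $\beta\in\mathcal S^2$ that does not depend on the learning sample. It satisfies $\|\beta\|_2\le Cn^{7/8}$ and $\|\beta\|_\infty\le Cn^{7/8+1/5}=o(Nn)$. Thus (6.8) gives
$$\widehat{\mathbf E}\big[\mathbb 1_{\mathcal G}\cosh(8S(\widehat\beta))\big]\le\exp\big(Cn^{7/4}/(Nn)\big)=e^{C\rho}.$$
Since $(e^t-1)^2\le2(\cosh2t-1)$ for $t\ge0$,
$$\widehat{\mathbf E}\big[\mathbb 1_{\mathcal G}e^{4|S(\widehat\beta)|}\big]\le1+\big(2e^{C\rho}-2\widehat{\mathbf P}(\mathcal G)\big)^{1/2}\le e^{C(\rho+\sqrt\rho)+o(1)}.$$
Integrate this bound over such paths with respect to $\nu$, and combine it with (6.11) by the Cauchy–Schwarz inequality. □

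#### 6.3.1. Proof of Theorem 3.1.

Except with probability $Ke^{-cN}$, each class $i$ has at least $p_iN/2$ learning paths. Condition on such labels. Redefining $\widehat a_i$ outside $I$ affects the decision only if an increment of the new path exceeds one. This changes the risk by at most $Cne^{-cn}$, so we may study the modified rule.

Let $\pi_i=p_if_i^\tau$, and let $g_A$ be the Bayes rule for the stopped path. On $\{\widehat g=j\}$ we have $\pi_ie^{D_i}\le\pi_je^{D_j}$. Let $\nu_{ij}$ be the measure with density $\pi_j\mathbb 1_{\{g_A=i\}}$. The masses $|\nu_{ij}|$, for $i\ne j$, sum to $R^*_{n,A}$. Therefore
$$R(\widehat g)=R^*_{n,A}+\sum_{i\ne j}\int_{\{g_A=i,\ \widehat g=j\}}(\pi_i-\pi_j)\le\sum_{i\ne j}\int\frac{e^{2|D_i|}+e^{2|D_j|}}2\,d\nu_{ij}.$$

For $l\in\{i,j\}$, we have $\nu_{ij}\le\mathbb P_l$, where $\mathbb P_l$ is the law of the stopped path in class $l$. The probability measure
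$$\frac{\nu_{ij}+e^{-2B\sqrt n}\,\mathbb P_l}{|\nu_{ij}|+e^{-2B\sqrt n}}$$
is thus at most $e^{3B\sqrt n}\,\mathbb P_l$. Apply Proposition 6.6 to it, with $3B$ in place of $B$. Summing gives
$$\widehat{\mathbf E}R(\widehat g)\le e^{C(\rho+\sqrt\rho)+o(1)}\big(R^*_{n,A}+K^2e^{-2B\sqrt n}\big)+Ke^{-3B\sqrt n}+Ke^{-cN}+Cne^{-cn}.$$
This proves the theorem for $N\ge C\sqrt n$. □

#### 6.3.2. Proof of Corollary 3.2.

Take $B=\Lambda(\theta)+1$. For $A$ large, Theorem 2.4 and Lemma 6.3 give $R^*_{n,A}+e^{-B\sqrt n}=(1+o(1))R_n^*$. Apply Theorem 3.1, noting that $\rho=O(n^{1/4})$ in (i) and $\rho\to0$ in (ii). □

### 6.4. Proofs of Section 4.

#### 6.4.1. Proof of the upper bounds in Theorem 4.1.

The transversal crossing persists near $\theta$. By Proposition 6.5, there is $B\ge1$ such that $R_n^*\ge e^{-(B-1)\sqrt n}$ on a neighbourhood of $\theta$, for all large $n$. Take $A$ large and shrink the neighbourhood. Lemma 6.3 then gives $R^*_{n,A}+e^{-B\sqrt n}=(1+o(1))R_n^*$ uniformly on it. Theorem 3.1 concludes. □

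#### 6.4.2. Proof of the lower bounds in Theorem 4.1.

We construct two models that the learning sample cannot reliably distinguish, and for which no single classifier is good. We may assume that $\mathcal U$ is open, and we may replace $\theta$ by any model in $\mathcal U$. The drifts are never changed.

**Step 1: reduction to a unique optimal crossing.** Replace $\sigma_i$ by $(1-t)\sigma_i+t+y_i$, with $t>0$ small and constants $|y_i|\ll t$. The bounds on $\sigma_i$ and $\sigma_i'$ in Assumption 2.1 now hold with a constant smaller than $L$, and a crossing remains. For almost every $(y_i)$, the following hold.

- Assumption 2.2 is satisfied, since on each half-line it fails for at most one value of $y_i-y_j$.
- All crossings are transversal, by Sard's theorem.
- No three coefficients meet at a point, since a $C^1$ curve in the plane has measure zero.

The crossings are then isolated, and only finitely many have a cost $\max_s\psi_z(s)$ below a given level. Suppose that $\Lambda$ is attained at $z\in\mathcal Z_{12}$, with $\sigma_1'(z)>\sigma_2'(z)$.

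Fix a smooth $\zeta:\mathbb R\to[0,1]$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. Put
$$\Psi_r(x)=(x-z)\,\zeta\big((x-z)/r\big).$$
For $t=(t_1,t_2)$, let $\theta(t)$ be the model with $\sigma_1+t_1\Psi_r$ and $\sigma_2-t_2\Psi_r$ in place of $\sigma_1$ and $\sigma_2$.

For $r$ small, and then $|t|$ small, the crossings are unchanged. The term $\omega_s(z)$ changes by $(t_1+t_2)\sqrt{s(1-s)/2}$, and the other terms $\omega_s$ do not change. All distances $d_s$ change by $O(r^2|t|)$. Taking $t_1<0=t_2$ therefore makes $z$ the unique minimizer.

Call this new model $\theta$, write $\Lambda=\Lambda(\theta)$, and define $\theta(t)$ from it. The same computation gives $c_1=c_1(L)>0$ such that, for every small $r$ and then all small $t_1,t_2\ge0$,
$$\Lambda(\theta(t))\ge\Lambda+c_1(t_1+t_2).\tag{6.14}$$

**Step 2: choice of constants.** Let $C_1=C_1(L)$ be the constant in (6.17) below. Set $\lambda=4(\Lambda+3)/c_1$ and $t_0=1/(C_1\lambda^2)$. Take $M$, $r$ and $H$ from Proposition 6.4(ii), with $z_0=z$. Decrease $r$ so that (6.14) holds and $\lambda r$ is small. This only decreases $H$.

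Let $\mathcal H=\{\sum_{k<n}H(x_k)<t_0\sqrt n\}$. By Propositions 6.4 and 6.5 and the uniqueness of $z$, there is an open neighbourhood $\mathcal V\subset\mathcal U$ of $\theta$ with the following property. For $n$ large, every model in $\mathcal V$ whose classes 1 and 2 cross at $z$ satisfies
$$\int_{\mathcal H^c}f_1\wedge f_2+\sum_{i<j,\ (i,j)\ne(1,2)}O_{ij}+e^{-(\Lambda+1)\sqrt n}\le\tfrac12R_n^*.$$
By (6.1), such a model satisfies
$$\tfrac12R_n^*\le\int_{\mathcal H}f_1\wedge f_2-e^{-(\Lambda+1)\sqrt n}.\tag{6.15}$$

Finally, fix a small $\varepsilon>0$ such that $\theta(t)\in\mathcal V$ and (6.14) hold whenever $t_1,t_2\ge0$ and $t_1+t_2\le2\varepsilon$. Let
$$1\le\kappa\le\varepsilon n^{1/4},\qquad\delta=\kappa/\sqrt n,\qquad r_n=Mn^{-1/4}.$$

**Step 3: a point where the Bayes risk drops in both directions.** Let $e_1,e_2$ be the coordinate vectors. We claim that for $n$ large, uniformly in $\kappa$, there is $t$ with $t_1,t_2\ge0$ and $t_1+t_2\le\varepsilon$ such that
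$$R_n^*(\theta(t+\delta e_l))\le e^{-c_1\kappa/2}R_n^*(\theta(t)),\qquad l=1,2.\tag{6.16}$$

Suppose that this fails along a sequence $(n,\kappa_n)$. Starting from $0$, take $\lfloor\varepsilon/\delta\rfloor$ steps of length $\delta$, each in a direction where (6.16) fails. By Theorem 2.4, the endpoint $t^{(n)}$ satisfies
$$\log R_n^*(\theta(t^{(n)}))\ge-\sqrt n\big(\Lambda+c_1\varepsilon/2+o(1)\big).$$
A subsequence of $t^{(n)}$ converges to some $t^\infty$ with $t_1^\infty+t_2^\infty=\varepsilon$. This contradicts (6.14) and Proposition 6.4(i), applied to each pair of classes at $\theta(t^\infty)$.

**Step 4: localization of the perturbations.** Fix $t$ as in (6.16). Obtain $\theta^1$ from $\theta(t)$ by adding $\delta\Psi_{2r_n}$ to the diffusion coefficient of class 1. Obtain $\theta^2$ from $\theta(t)$ by subtracting it from that of class 2. Since $\|\delta\Psi_{2r_n}''\|_\infty\le C\delta/r_n\le C\varepsilon$, both models belong to $\mathcal V$ if $\varepsilon$ is small and $n$ is large.

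The models $\theta^1$ and $\theta(t+\delta e_1)$ differ only in class 1, by the function $\delta(\Psi_r-\Psi_{2r_n})$. This function is bounded in absolute value by $\delta\sqrt H\le\delta r$, and it is $C\delta$-Lipschitz. Let $\xi$ be the logarithm of the ratio of the two transition densities, with that of $\theta^1$ in the numerator. Lemma 6.1(i) and the bound $\delta\ge n^{-1/2}$ give
$$|\xi|\le C\delta(1+u^2)\Big(\min\big\{r,\sqrt{H(x)}+|u|/\sqrt n\big\}+n^{-1/2}\Big),$$
where $C$ depends only on $L$. Since $\lambda r$ is small, (F1) gives, in class 1 of $\theta^1$,
$$\log\mathbb E_xe^{\lambda\xi/\delta}\le C_1\lambda^2\big(H(x)+1/n\big).\tag{6.17}$$

Under this law, the event $\mathcal H\cap\{\sum_k\xi(x_k,x_{k+1})>c_1\kappa/4\}$ therefore has probability at most
$$\exp\big(-\lambda c_1\sqrt n/4+C_1\lambda^2(t_0\sqrt n+1)\big)\le e^{-(\Lambda+1)\sqrt n}.$$
On the rest of $\mathcal H$, the ratio of the two path densities is at most $e^{c_1\kappa/4}$. So (6.15) gives $R_n^*(\theta^1)\le2e^{c_1\kappa/4}O_{12}(\theta(t+\delta e_1))$. The same argument applies to $\theta^2$. With (6.1) and (6.16), we obtain
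$$R_n^*(\theta^l)\le Ce^{-c_1\kappa/4}R_n^*(\theta(t)),\qquad l=1,2.\tag{6.18}$$

**Step 5: information in the learning sample.** In each of the classes 1 and 2, the logarithm of the ratio of the transition densities under $\theta^1$ and $\theta^2$ is bounded in absolute value by
$$C(1+u^2)\big(\delta r_n\mathbb 1\{[x,y]\text{ meets }[z-2r_n,z+2r_n]\}+1/n\big).$$
By (F1) and the Gaussian tail of $u$, the one-step Kullback–Leibler divergence is at most $C(\delta^2r_n^2\mathbb 1_{\{|x-z|\le3r_n\}}+n^{-2})$. By Lemma 6.1(ii), the divergence between the two laws of the learning sample satisfies
$$\mathrm{KL}\le CN\big(n\delta^2r_n^3+1/n\big)\le C\kappa^2/\rho.\tag{6.19}$$

**Step 6: conclusion.** The risk of a classifier $g$ is the sum of the terms $p_i\,\mathbb P(g(\overline X)\ne i\mid Y=i)$, and each term depends on the coefficients of one class only. Every class of $\theta(t)$ appears unchanged in $\theta^1$ or in $\theta^2$. Hence
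$$R_{\theta^1}(g)+R_{\theta^2}(g)\ge R_{\theta(t)}(g)\ge R_n^*(\theta(t)).$$

For a learned classifier $\widetilde g$, the events $\mathcal E_l=\{R_{\theta^l}(\widetilde g)\ge R_n^*(\theta(t))/2\}$, $l=1,2$, thus cover the sample space. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives
$$\widehat{\mathbf P}_{\theta^1}(\mathcal E_1)+\widehat{\mathbf P}_{\theta^2}(\mathcal E_2)\ge\tfrac12e^{-\mathrm{KL}}.$$
The risk ratio under $\theta^l$ is always at least one. By (6.18), it is at least $ce^{c_1\kappa/4}$ on $\mathcal E_l$. With (6.19), there is a constant $\kappa_0\ge1$ such that, for all $N$,
$$\mathcal M_{n,N}(\mathcal U)\ge1+\exp\big(c_1\kappa/8-C\kappa^2/\rho\big),\qquad\kappa_0\le\kappa\le\varepsilon n^{1/4}.$$

Taking $\kappa=\kappa_0$ shows that $\mathcal M_{n,N}$ stays away from one along any subsequence on which $\rho$ stays away from zero. This proves the necessity in (i). For $1\le\rho\le n^{1/4}$, taking $\kappa=\max(\kappa_0,c'\rho)$ with $c'$ small gives $\log\mathcal M_{n,N}\ge c\rho$. This proves (ii). □

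## References

Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press.

Backhoff-Veraguas, J. & Unterberger, C. (2023). On the specific relative entropy between martingale diffusions on the line. arXiv:2207.03312.

Cadre, B. (2013). Supervised classification of diffusion paths. *Math. Methods Statist.* **22**, 213–225.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23**, 493–507.

Comte, F. & Genon-Catalot, V. (2020). Nonparametric drift estimation for i.i.d. paths of stochastic differential equations. *Ann. Statist.* **48**, 3336–3365.

Dacunha-Castelle, D. & Florens-Zmirou, D. (1986). Estimation of the coefficients of a diffusion from discrete observations. *Stochastics* **19**, 263–284.

Denis, C., Dion, C. & Martinez, M. (2020). Consistent procedures for multiclass classification of discrete diffusion paths. *Scand. J. Statist.* **47**, 516–554.

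Denis, C., Dion-Blanc, C., Ella-Mintsa, E. & Tran, V. C. (2024). Nonparametric plug-in classifier for multiclass classification of S.D.E. paths. *Scand. J. Statist.* **51**. arXiv:2212.10259.

Denis, C. & Ella-Mintsa, E. (2025). Empirical risk minimization algorithm for multiclass classification of S.D.E. paths. arXiv:2503.14045.

Ella-Mintsa, E. (2026). Minimax convergence rates of a binary plug-in type classification procedure for time-homogeneous SDE paths under low-noise conditions. arXiv:2603.00827.

Gadat, S., Gerchinovitz, S. & Marteau, C. (2020). Optimal functional supervised classification with separation condition. *Bernoulli* **26**, 1797–1831.

Gutman, M. (1989). Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Trans. Inform. Theory* **35**, 401–408.

Kanaya, S. & Otsu, T. (2012). Large deviations of realized volatility. *Stochastic Process. Appl.* **122**, 546–581.

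Koopmans, L. H. (1960). Asymptotic rate of discrimination for Markov processes. *Ann. Math. Statist.* **31**, 982–994.

Meng, S. & Reiß, M. (2026). Fast rates for the classification of Ornstein–Uhlenbeck paths. arXiv:2610.39726.

Simon, B. (1983). Semiclassical analysis of low lying eigenvalues I. *Ann. Inst. H. Poincaré Sect. A* **38**, 295–308.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhao, Y., Fan, J. & Liu, Y. (2026). Plug-in classification of drift functions in diffusion processes using neural networks. arXiv:2602.02791.
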